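\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Asymptotic Query Cost of Stateless Output Perturbation\\ under a Gaussian Gradient Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based attacks estimate the gradient of a network from its outputs, and white output noise raises the number of queries they need. We ask whether another perturbation of the same size does better. The defense may freeze its noise, correlate it arbitrarily across inputs and use a secret key. It must be stateless, with mean square at most $\sigma^2$ and sixth moment $O(\sigma^6)$ at every input. We assume that the score is nearly linear on the query ball of radius $r$ in $\R^d$, and that the attacker's initial guess of the gradient has an isotropic Gaussian error of size $a$, independent of the defense. This covers noise chosen without looking at the network. It also covers defenses that know all the weights, if the attacker holds a noisy surrogate gradient. For $ar/\sqrt d\ll\sigma\ll ar$, we show that reducing the squared error to a fixed fraction $\omega$ of its initial value costs $(1+o(1))(1/\omega-1)d^2\sigma^2/(ar)^2$ queries against the best such defense. White Gaussian noise attains this cost, including the constant. At larger budgets, correlation creates an error floor, which we determine to be $(1+o(1))\sigma a/r$ for subexponential attacks that may give up with vanishing probability. For isotropic noise, the method also tracks any fixed number of white-box projected gradient steps on any smooth Lipschitz score, at a noise level independent of $d$.
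\end{abstract}

\section{Introduction}

A score-based attacker queries a deep neural network (DNN) near an input, estimates a gradient from the replies, and follows it to an adversarial example \cite{nes,prgf}. Aithal and Li \cite{al} proposed to slow this down by adding white noise to the output. A small probe barely moves the output, so slight noise already gives each reply a very low signal-to-noise ratio (SNR). Their analysis of standard attacks predicts a query count (QC) proportional to $1/\SNR$. They regard repeated queries as the attacker's best countermeasure, and they ask whether the noise has to be white.

The defender has an obvious answer to repetition: \emph{freeze} the noise, so that it is a fixed secret function of the input. Frozen noise can also be correlated so as to imitate a gradient. Averaging the replies then converges to the wrong vector. Existing theory does not say whether the attacker can recover. Fresh noise of any size can be averaged out, but an arbitrary bounded perturbation can defeat every polynomial-query method once the SNR is somewhat below one \cite{sv,rl,pv}. Low SNR is exactly where output noise is meant to operate.

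We determine the trade-off between noise level and QC when both the attack and the stateless defense are optimized. The main assumptions are that the score is nearly linear on the query ball, and that the error of the attacker's initial guess is isotropic Gaussian and independent of the defense. The sharp results are asymptotic in the input dimension $d$. They concern noise that is much larger than the effect of this error along a random direction, and much smaller than its effect along the worst direction. These two scales differ by a factor $\sqrt d$.

Our contributions are the following.
\begin{itemize}
\item Under these assumptions, one attack reaches any fixed relative accuracy against every stateless defense of distortion $\sigma$ (Definition 1), with $1+o(1)$ times the queries that white Gaussian noise requires of any attack. White noise is thus asymptotically optimal, and we obtain the constant in the $1/\SNR$ law.
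\item In the same setting, correlation does create a small error floor that subexponentially many queries cannot remove. We determine it with its leading constant, for attacks that may give up with vanishing probability.
\item Against isotropic noise we remove the near-linearity and Gaussian assumptions. On any Lipschitz score with Lipschitz gradient, convex or not, $O(d+d^2\sigma^2)$ queries track a fixed number of steps of projected gradient descent (PGD), provided $\sigma$ is below a constant independent of $d$.
\item Statelessness is necessary. On linear scores, a noise generator with memory forces $\exp(\Omega(1/\SNR))$ queries without ever looking at the network.
\end{itemize}

Section \ref{related} reviews earlier work. Section \ref{analysis} gives the model, the attack and the theorems. Section \ref{numbers} evaluates the formulas, and Section \ref{conclusion} concludes. All proofs are in the supplementary material.

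\section{Related work}\label{related}

Natural evolution strategies (NES) estimate a gradient from Gaussian probes \cite{nes}. Prior-guided attacks combine such probes with the gradient of a surrogate network \cite{prgf}. Stateless defenses against these attacks include output noise \cite{al}, input noise \cite{rnd} and several ways of reshaping the scores \cite{aaa,dld,rls}. Their analyses concern particular families of attacks. G{\l}uch and Urbanke \cite{gu} prove lower bounds for all attacks, in terms of the randomness of the decision boundary rather than the size of a perturbation.

In derivative-free optimization, independent noise has a polynomial query cost \cite{jnr}. Dependent noise is also harmless if it does not depend on the random probe \cite{apt}, but this excludes frozen noise. For arbitrary bounded errors, the level that polynomially many queries can tolerate is about $d^{-1/2}$ for convex functions at fixed accuracy \cite{sv,rl,pv}. It also decays with $d$ for approximate local minima of nonconvex functions \cite{jin}. Hassidim and Singer \cite{hs} treat frozen noise in submodular optimization, mainly when it is independent across points. We know of no earlier result that matches the query cost of white noise under arbitrary correlation.

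Several ideas below come from elsewhere. Noisy gradient walks were used to escape shallow minima in \cite{zlc}. Our whitening step is in the spirit of Kyle's trading model \cite{kyle}, where informed orders are made to look like noise. The shrinking smoothing radius, and the bound on a drift by a relative entropy, follow the analysis of the F\"ollmer process \cite{lehec}. Bounding a posterior mean by information is standard in adaptive data analysis \cite{rz}. Dwork, Naor and Vadhan \cite{dnv} separated stateless from stateful mechanisms in differential privacy, and Theorem \ref{t4} adapts a Euclidean update from that field \cite{gru,nt}. The lower bound for white noise is classical. The new ingredient is the attack and its analysis.

\section{Analysis of Stateless Output Perturbation}\label{analysis}

\subsection{Model of the Attack and the Defense}

Place the attacked input at the origin of $\R^d$, and let $|\cdot|$ be the Euclidean norm. The attacker makes at most $Q$ adaptive queries in the ball $|x|\le r$. On this ball, the score of interest is
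\begin{equation}
F(x)=\ip{g}{x}+h(x),\qquad h\text{ is $\ell$-Lipschitz}.
\end{equation}
For example, if $\nabla F$ is $\Lambda$-Lipschitz, take $g=\nabla F(0)$ and $\ell=\Lambda r$. A query $x$ returns $F(x)+v$, and the attacker wants to estimate $g$.

\medskip\noindent{\bf Definition 1.} A \emph{stateless defense of distortion $\sigma$} holds an arbitrary key $K$, fixed before the attack. Given $K$, $F$ and everything that precedes a query $x$, the law of $v$ depends only on $(K,x)$. For every $(K,x)$ it satisfies $\E v^2\le\sigma^2$ and $\E v^6\le100\sigma^6$.

\medskip
The constant $100$ is arbitrary. The mean $V(x)=\E[v\mid K,x]$ can be any measurable function bounded by $\sigma$. The bounds must hold at every input, including inputs that the attacker searches for. A frozen Gaussian field therefore has to be clipped.

\medskip\noindent{\bf Definition 2.} The attacker has a \emph{Gaussian prior of size $a$} if it holds a guess $g_0$ such that $w=g-g_0$ has law $\cN(0,a^2I/d)$ and is independent of $K$. The remainder $h$ may depend on $w$ and $K$.

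\medskip
This covers two situations.
\begin{itemize}
\item \emph{Blind defense.} The gradient $g$ is Gaussian, $g_0=0$, and the noise is designed independently of it.
\item \emph{Surrogate gradient.} The network is fixed and is part of the key. The attacker holds $g_0=g-w$, where the defender does not know the Gaussian error $w$. Rounding, input noise and score reshaping are then covered whenever they obey the distortion bound.
\end{itemize}
Some independence is needed. If $g_0=0$ and the defender knows a linear $F$, it can reply $0$ whenever $|F(x)|\le\sigma$. This is the hiding argument of \cite{sv}.

Three quantities govern the results:
\begin{equation}
\SNR=\frac{a^2r^2}{d\sigma^2},\qquad W=\frac1{1+Q\cdot\SNR/d},\qquad\lambda=\frac{\sigma}{ar}.
\end{equation}
The first is the SNR of one query of length $r$. We will see that $W$ is the relative error under white noise and $\lambda$ is the floor. Limits are taken as $d\to\infty$ with
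\begin{equation}\label{regime}
\SNR\to0\text{ and }\lambda\to0,\qquad\text{that is,}\qquad ar/\sqrt d\ll\sigma\ll ar.
\end{equation}
An attack outputs $\hat g$, or gives up with probability $o(1)$. Its relative error is
\[
\Err=a^{-2}\,\E\big[\,|\hat g-g|^2\,\mathbf 1\{\text{it does not give up}\}\big].
\]

\subsection{An Attack on Every Stateless Defense}\label{attack}

\begin{theorem}\label{t1}
Assume (\ref{regime}), a Gaussian prior of size $a$, and $\ell/a=o(\sqrt W+\sqrt\lambda)$. There is a polynomial-time attack, given only $d,Q,a,r,\sigma$ and $g_0$, that gives up with probability $o(1)$ and has
\begin{equation}
\Err\le(1+o(1))\big(\sqrt W+\sqrt\lambda\big)^2,
\end{equation}
uniformly over all stateless defenses of distortion $\sigma$.
\end{theorem}

Appendix \ref{A} contains the proof. The idea is that a bounded function cannot be climbed for long. If the attacker could run gradient ascent on a smoothed version of $V$ alone, then this function would be nearly flat along most of the path. NES would be nearly unbiased at those points.

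The attacker sees only the sum of $F$ and $V$, and it cannot subtract $F$. It can, however, add noise of its own that turns the contribution of $F$ into white noise. For a linear score, the resulting walk has essentially the law of a noisy gradient walk on $V$ alone.

To describe the attack, subtract $\ip{g_0}{x}$ from each reply and rescale inputs and outputs so that
\begin{equation}\label{units}
r=\sqrt d,\quad a=1,\qquad\text{and hence}\qquad\sigma^2=1/\SNR,\quad\lambda=\sigma/\sqrt d.
\end{equation}
The parameters are $\epsilon\in(0,1/9]$, $\theta\in(0,1-3\epsilon]$, a length $n$, and noise levels $M_0,M_1$. Put $M^2=M_0^2+M_1^2$. Let $\gamma$ have a fixed smooth bump density, translated and scaled to $[1-\theta-2\epsilon,\,1-\theta-\epsilon]$. The \emph{probe variance} at index $i$ is
\[
\Gamma_i=\gamma+\theta(n-i)/n\ge\epsilon,
\]
with a fresh $\gamma$ at each use. Draw a uniform sign $\varsigma$ and set $\eta=\varsigma\sqrt{\theta/n}/M$.

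\paragraph{Phase 1: the walk.} Start at $X_0=0$. For $i=0,\dots,n-1$, draw $\Gamma_i$ and $u_i\sim\cN(0,I)$, and query $X_i\pm\sqrt{\Gamma_i}u_i$. Let $y_i$ be the difference of the two replies divided by $2\sqrt{\Gamma_i}$. With a fresh $\xi_i\sim\cN(0,1)$, set
\begin{equation}
z_i=y_i+N_i+M_0\xi_i,\qquad X_{i+1}=X_i+\eta z_iu_i.
\end{equation}
Given the probes, the \emph{whitening noise} $(N_i)$ is centered Gaussian with
\begin{equation}\label{cov}
\mathrm{Cov}(N_i,N_j)=M_1^2\,\mathbf 1\{i=j\}-\ip{u_i}{u_j}/d.
\end{equation}
It is sampled one coordinate at a time, so $N_i$ uses only $u_0,\dots,u_i$. If the matrix (\ref{cov}) stops being positive semidefinite at some index, we say that whitening has \emph{failed}. From that index on, the $N_i$ are independent $\cN(0,M_1^2)$ variables.

\paragraph{Phase 2: NES along the walk.} Split the remaining budget into groups of $k=\lfloor\sqrt d\rfloor$ queries. For each group, draw a uniform index $i<n$, one variance $\Gamma_i$, and fresh $u'_1,\dots,u'_k\sim\cN(0,I)$. Let $R_j$ be the reply at $X_i+\sqrt{\Gamma_i}u'_j$, let $\bar R$ be the mean of these replies, and form
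\begin{equation}\label{group}
\frac1{(k-1)\sqrt{\Gamma_i}}\sum_{j=1}^k(R_j-\bar R)u'_j.
\end{equation}
Let $\bar g$ be the average of (\ref{group}) over the groups. The output is $\hat g=g_0+(1-W)\bar g$. The attack gives up if a query of either phase would leave the ball.

\subsection{Optimal Defenses and the Exact Query Count}

Each term in Theorem \ref{t1} is attained by a blind defense.

\begin{theorem}\label{t2}
Assume (\ref{regime}), and let $h=0$, $g_0=0$ and $g\sim\cN(0,a^2I/d)$. Consider any attack that gives up with probability $o(1)$.

\noindent(a) White noise $\cN(0,\sigma^2)$ forces $\Err\ge(1-o(1))W$.

\noindent(b) If $\log Q=o(\lambda d)$, then a frozen noise bounded by $\sigma$ and independent of $g$ forces $\Err\ge(1-o(1))\lambda$.
\end{theorem}

See Appendix \ref{B} for the proof. The condition in (b) allows every $Q\le e^{\sqrt d}$. Under that condition, the minimax error is $(1+o(1))W$ when $\lambda\ll W$, and $(1+o(1))\lambda$ when $W\ll\lambda$. In between, the two theorems determine it within a factor $4+o(1)$. The first case gives the trade-off sought in \cite{al}.

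\begin{corollary}\label{c1}
Assume (\ref{regime}), a Gaussian prior of size $a$, and $\ell=o(a)$. Fix $\omega\in(0,1)$. The least budget with which one attack guarantees $\E|\hat g-g|^2\le\omega a^2$, on all such instances and against all stateless defenses of distortion $\sigma$, is
\begin{equation}\label{qc}
\mathrm{QC}=(1+o(1))\Big(\frac1\omega-1\Big)\frac d{\SNR}.
\end{equation}
White Gaussian noise alone forces this many queries.
\end{corollary}

The floor has a simple meaning for a surrogate gradient. A step of length $r$ along $g_0$ changes a linear score by about $G=r|g|^2/\sqrt{|g|^2+a^2}$, and
\[
\lambda a^2/|g|^2\le\sigma/G.
\]
So, in the setting of Theorem \ref{t1}, a surrogate that moves the score by much more than $\sigma$ can be refined into almost the whole gradient. This holds even if the surrogate is nearly orthogonal to $g$ and the defense knows every weight.

\subsection{Nonlinear Scores and Defenses with Memory}

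An iterative attack needs gradients at points that depend on earlier noise, so the independence in Definition 2 is lost after the first step. The method survives this loss.

Call a stateless defense on $\R^d$ \emph{isotropic} if its key is $(K_0,O)$, where $O$ is a uniformly random orthogonal matrix independent of $K_0$, and the law of $v$ at $x$ depends only on $(K_0,Ox)$. Every random field bounded by $\sigma$ with a rotation-invariant law has this form, whatever its correlations. For a closed convex set containing $0$, with projection $\Pi$, the white-box PGD attack \cite{pgd} is
\[
p_0=0,\qquad p_{j+1}=\Pi\big(p_j-\alpha\nabla F(p_j)\big).
\]

\begin{theorem}\label{t3}
For all $L,\Lambda,\alpha,\zeta>0$ and $T\ge1$ there is a constant $C_0$ with the following property. Let $d\ge C_0$ and $\sigma\le1/C_0$. Let $F:\R^d\to\R$ be any fixed $L$-Lipschitz score with $\Lambda$-Lipschitz gradient. One attack, making $C_0(d+d^2\sigma^2)$ queries in $\R^d$ to any isotropic stateless defense of distortion $\sigma$, outputs points $c_0,\dots,c_T$ with $\E|c_j-p_j|\le\zeta$ for every $j$.
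\end{theorem}

The proof is in Appendix \ref{C}. It uses no convexity and no surrogate. The resulting $C_0$ grows at least exponentially with $T$.

Finally, memory changes the picture.

\begin{theorem}\label{t4}
Let $h=0$, $g_0=0$, $g\sim\cN(0,a^2I/d)$ and $\sigma\le ar$. There is a noise generator that sees only the queries, remembers them, always has $|v|\le\sigma$, and forces every $Q$-query estimator to have
\[
\E|\hat g-g|^2\ge a^2\Big(1-5\sqrt{\SNR\cdot\log(2Q+1)}\Big).
\]
\end{theorem}

Appendix \ref{D} gives the construction. Once $1/\SNR\gg\log d$, it forces superpolynomially more queries than (\ref{qc}).

\section{Numerical Illustration}\label{numbers}

Table \ref{tab} evaluates the leading terms for a $299\times299\times3$ image. These are values of the formulas, not experiments, and the proofs do not show that the $o(1)$ terms are small at this dimension. For comparison, guarantees for arbitrary bounded perturbations stop near $\lambda=d^{-1/2}\approx0.002$.

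\begin{table}[h]\centering
\begin{tabular}{ccc}\toprule
Noise level and error floor $\lambda$ & SNR & QC to halve the squared error\\\midrule
$0.01$ & $-14$ dB & $7.2\times10^6$\\
$0.03$ & $-24$ dB & $6.5\times10^7$\\
$0.10$ & $-34$ dB & $7.2\times10^8$\\\bottomrule
\end{tabular}
\caption{Leading terms for $d=268203$.}\label{tab}
\end{table}

\section{Conclusions}\label{conclusion}

For nearly linear scores with a Gaussian prior, in the range (\ref{regime}), white Gaussian noise is an asymptotically optimal stateless perturbation at every fixed relative accuracy. Freezing or correlating the noise gains only an error floor of relative size $\sigma/(ar)$. A defense of the same distortion that does substantially better needs memory, or information about the attacker's error. The analysis does not cover hard-label attacks, and real surrogate errors need not be Gaussian or unknown to the defender. We leave open the exact constant when $W$ and $\lambda$ are comparable, and whether $C_0$ in Theorem \ref{t3} can be polynomial in $T$.

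\newpage
\centerline{\large\bf Supplementary Material}
\appendix

\section{Proof of Theorem \ref{t1}}\label{A}

We work in the units (\ref{units}). Constants $C,c$ are absolute, and $C_\epsilon$ depends only on $\epsilon$. Extend $h$ to an $\ell$-Lipschitz function on $\R^d$, and put $v=0$ outside the ball. We analyze the attack on this extension, without giving up. It agrees with the real attack whenever the latter does not give up, so its mean squared error bounds $\Err$.

For $u\sim\cN(0,I)$ and any scalar random variable $Y$, Bessel's inequality gives
\begin{equation}\label{bessel}
|\E Yu|^2\le\E Y^2,\qquad\|\E Y(uu^\top-I)\|_F^2\le2\E Y^2.
\end{equation}
We also use the Gaussian Poincar\'e inequality $\mathrm{Var}f(u)\le\E|\nabla f(u)|^2$, and Gaussian concentration for higher moments of Lipschitz functions.

Let $v_i^\pm$ be the two perturbations at step $i$. Write $z_i=\tilde v_i+o_i$, where
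\[
\tilde v_i=\frac{v_i^+-v_i^-}{2\sqrt{\Gamma_i}},\qquad
o_i=\ip w{u_i}+h_i+N_i+M_0\xi_i,\qquad
h_i=\frac{h(X_i+\sqrt{\Gamma_i}u_i)-h(X_i-\sqrt{\Gamma_i}u_i)}{2\sqrt{\Gamma_i}}.
\]
As a function of $u_i$, the term $h_i$ is odd and $\ell$-Lipschitz, so $\E h_i^2\le\ell^2$.

Let $\cF_i$ be generated by $K$, $\varsigma$ and $(\Gamma_j,u_j,v_j^\pm,o_j)_{j<i}$. Let $\cG_i$ be generated by $\cF_i$ and $(\Gamma_i,u_i,v_i^\pm)$. Then $X_i$ is $\cF_i$-measurable. By statelessness, the law of $(\Gamma_i,u_i,v_i^\pm)$ given the whole past, including $w$ and $h$, depends only on $\cF_i$.

For $t\ge0$ define
\[
\Psi^t(x)=\E_{\gamma,u}V(x+\sqrt{\gamma+t}\,u),\qquad\Psi_i=\Psi^{\theta(n-i)/n},\qquad e_i=\nabla\Psi_i(X_i).
\]
Gaussian integration by parts gives $\E[\tilde v_iu_i\mid\cF_i]=e_i$. Thus $e_i$ is the bias of NES at $X_i$. Set
\[
\cE=\frac1n\sum_{i<n}\E|e_i|^2,\qquad
\cB=\frac1n\sum_{i<n}\E\big(\E[o_i\mid\cG_i]\big)^2,\qquad
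\kappa=\frac1n\sum_{i<n}\E\,\KL\big(\mathrm{law}(o_i\mid\cG_i)\,\|\,\cN(0,M^2)\big).
\]

\subsection{The bias is small along the walk}

The random probe variance makes the next estimates independent of $d$.

\begin{lemma}\label{l1}
We have $|\Psi^t|\le\sigma$. Each of $|\partial_t\Psi^t|$, $|\partial_t^2\Psi^t|$, $|\nabla\Psi^t|$, $|\partial_t\nabla\Psi^t|$ and $\|\nabla^2\Psi^t\|_F$ is at most $C_\epsilon\sigma$. For all $x$ and $s\in\R$, the remainder
\[
J_s(u)=\Psi^t(x+su)-\Psi^t(x)-s\ip u{\nabla\Psi^t(x)}
\]
satisfies $\E_uJ_s=\Psi^{t+s^2}(x)-\Psi^t(x)$ and $(\E_uJ_s^2)^{1/2}\le C_\epsilon\sigma s^2$.
\end{lemma}

\noindent{\it Proof.} Let $V_b(x)=\E V(x+\sqrt b\,u)$. By (\ref{bessel}), $|\nabla V_b|\le\sigma/\sqrt b$ and $\|\nabla^2V_b\|_F\le\sqrt2\sigma/b$. If $\pi$ is the density of $\gamma$, then $\Psi^t=\int\pi(b-t)V_b\,db$, and only $b\ge\epsilon$ contributes. Derivatives in $t$ fall on $\pi$. This proves the derivative bounds.

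Gaussian variances add, which gives the formula for $\E_uJ_s$ and hence $|\E_uJ_s|\le C_\epsilon\sigma s^2$. Two applications of the Poincar\'e inequality give
\[
\mathrm{Var}J_s\le s^2\E|\nabla\Psi^t(x+su)-\nabla\Psi^t(x)|^2
\le s^2\Big(|\nabla\Psi^{t+s^2}(x)-\nabla\Psi^t(x)|^2+s^2\sup\|\nabla^2\Psi^t\|_F^2\Big).
\]
The gradient difference is at most $C_\epsilon\sigma\min(1,s^2)\le C_\epsilon\sigma|s|$. \hfill$\square$

\begin{lemma}\label{l2}
Suppose $M_0^2\ge\epsilon M^2/2$. Put $m=15+\max_i\E(z_i/M)^6$ and $\tau=\min\{1,\ \sigma/(\sqrt\epsilon M)+\sqrt\kappa\}$. Then, whatever the law of $w$,
\[
\sqrt\cE\le\sqrt\cB+\left[\frac\sigma{n|\eta|}\Big(1+C_\epsilon\sqrt m\,(\tau^{1/12}+n^{-1/2})\Big)\right]^{1/2}.
\]
\end{lemma}

\noindent{\it Proof.} Fix $i$. Let $p(Z\mid u)$ be the density of $z_i/M$ given $\cF_i$ and $u_i=u$, and let $\phi$ be the standard normal density. Since $z_i$ contains the independent term $M_0\xi_i$, we have $p\le C_\epsilon$. Let $J_s$ be the remainder of $\Psi_{i+1}$ at $X_i$. Then
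\begin{align}
\E[\Psi_{i+1}(X_{i+1})\mid\cF_i]
={}&\Psi_{i+1}(X_i)+\int\phi(Z)\,\E_uJ_{\eta MZ}\,dZ\label{s1}\\
&+\eta\ip{\E[z_iu_i\mid\cF_i]}{\nabla\Psi_{i+1}(X_i)}\label{s2}\\
&+\int\E_u\big[(p(Z\mid u)-\phi(Z))J_{\eta MZ}(u)\big]\,dZ.\label{s3}
\end{align}

Recall that $\eta^2M^2=\theta/n$. With $t=\theta(n-i-1)/n$, line (\ref{s1}) equals $\int\phi(Z)\Psi^{t+\theta Z^2/n}(X_i)\,dZ$. Taylor expansion about $t+\theta/n$ shows that this is within $C_\epsilon\sigma/n^2$ of $\Psi_i(X_i)$.

In (\ref{s2}), we have $\E[z_iu_i\mid\cF_i]=e_i+b_i$, where $b_i=\E[o_iu_i\mid\cF_i]$. Applying (\ref{bessel}) to $\E[o_i\mid\cG_i]$ gives $\frac1n\sum\E|b_i|^2\le\cB$. Also $|\nabla\Psi_{i+1}(X_i)-e_i|\le C_\epsilon\sigma/n$. By (\ref{bessel}) again, line (\ref{s2}) differs from $\eta\ip{e_i+b_i}{e_i}$ by at most $C_\epsilon\sigma\sqrt m\,n^{-3/2}$ in $L^1$.

For (\ref{s3}), put $D_i(Z)=\E|p(Z\mid u_i)-\phi(Z)|$ and $\tau_i=\frac12\int D_i\le1$. We have $(p-\phi)^2\le C_\epsilon|p-\phi|$. Cauchy--Schwarz in $u$, Lemma \ref{l1} and Jensen's inequality bound the $L^1$ norm of (\ref{s3}) by
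\[
\frac{C_\epsilon\sigma}n\int Z^2\sqrt{D_i(Z)}\,dZ.
\]
Note that $\int Z^6D_i\le m$. Split the integral at $|Z|=H$ and apply Cauchy--Schwarz to each part. This bounds it by $C(H^{5/2}\sqrt{\tau_i}+\sqrt{m/H})$, which is at most $C\sqrt m\,\tau_i^{1/12}$ for $H=\tau_i^{-1/6}$.

The number $\tau_i$ is an expected total variation distance from $\cN(0,M^2)$, and conditioning further on $\cG_i$ can only increase it. Given $\cG_i$, the variable $z_i$ is $o_i$ shifted by $\tilde v_i$. This shift moves $\cN(0,M^2)$ by at most $|\tilde v_i|/M$ in total variation, and $\E|\tilde v_i|\le\sigma/\sqrt\epsilon$. Pinsker's inequality now gives $\frac1n\sum\tau_i\le\tau$. By concavity, $\frac1n\sum\tau_i^{1/12}\le\tau^{1/12}$.

Multiply the identity by $\varsigma$, take expectations and sum over $i$:
\[
n|\eta|\big(\cE-\sqrt{\cE\cB}\big)\le\E[\varsigma\Psi_n(X_n)]-\E[\varsigma\Psi_0(0)]+C_\epsilon\sigma\sqrt m\,(\tau^{1/12}+n^{-1/2}).
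\]
The first term on the right is at most $\sigma$. The second vanishes because $\varsigma$ is independent of $K$. Solving this quadratic inequality for $\sqrt\cE$ proves the lemma. \hfill$\square$

\subsection{Whitening removes the network from the walk}

\begin{lemma}\label{l3}
Assume Definition 2. Let $M_1^2=(1+\epsilon)n/d$, $M_0^2=\epsilon n/d$ and $n\ge Cd/\epsilon^2$. Then whitening fails with probability at most $e^{-c\epsilon^2n}$, and
\[
\cB\le2M^2\kappa\le C_\epsilon\big(\ell^2+e^{-c\epsilon^2n/2}\big).
\]
\end{lemma}

\noindent{\it Proof.} Let $U$ be the $n\times d$ matrix of probes. Whitening fails only if $\|U\|_{\rm op}^2>(1+\epsilon)n$. The first claim follows from $\Pr[\|U\|_{\rm op}>\sqrt n+\sqrt d+s]\le e^{-s^2/2}$ \cite{ds}.

Let $f_i$ indicate that whitening has failed by index $i$, and put
\[
o_i^\circ=(1-f_i)\ip w{u_i}+N_i+M_0\xi_i.
\]
Given the probes, $\ip w{u_i}$ and $\ip w{u_j}$ have covariance $\ip{u_i}{u_j}/d$, which cancels the last term of (\ref{cov}). Hence $o^\circ\sim\cN(0,M^2I_n)$. It is independent of $K$, $\varsigma$, the probes, their variances and the defense's fresh coins.

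Let $P$ be the law of the real walk, and let $P^\circ$ be the law of the walk driven by $o^\circ$ in place of $o$. Under $P^\circ$, the driving variable at step $i$ is $\cN(0,M^2)$ given $\cG_i$. The law of $(\Gamma_i,u_i,v_i^\pm)$ given $\cF_i$ is the same under both. By the chain rule, the divergence of $P$ from $P^\circ$ on $\cF_n$ equals $n\kappa$.

Revealing $w$, $h$ and the $N_i$ as well can only increase the divergence. The two processes then differ only in the mean of a Gaussian of variance $M_0^2$ at each step. Therefore
\[
n\kappa\le\sum_{i<n}\frac{\E(h_i+f_i\ip w{u_i})^2}{2M_0^2}\le\frac n{M_0^2}\big(\ell^2+3e^{-c\epsilon^2n/2}\big),
\]
using Cauchy--Schwarz and $\E\ip w{u_i}^4\le9$. Finally, a law with mean $b$ has divergence at least $b^2/(2M^2)$ from $\cN(0,M^2)$. Thus $\cB\le2M^2\kappa$. \hfill$\square$

\subsection{The estimate and the query radius}

\begin{lemma}\label{l4}
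Suppose Phase 2 has a budget $Q'\ge d$. Let $s=|w|+\ell+\sigma/\sqrt{1-\theta-2\epsilon}$. Let $\mu$ be the mean of $\bar g$ given $K,w,h$ and Phase 1. Then
\[
(\E|\mu-w|^2)^{1/2}\le\ell+\sqrt\cE,\qquad\E|\bar g-\mu|^2\le(1+Cd^{-1/4})\frac{d\,\E s^2}{Q'}.
\]
\end{lemma}

\noindent{\it Proof.} Condition also on the index and variance of one group. Put $Y_j=(R_j-\E R_j)/\sqrt{\Gamma_i}$, so that $\E Y_j^2\le s^2$ and $\E Y_j^4\le Cs^4$. The vector (\ref{group}) equals
\[
\frac1k\sum_jY_ju'_j-\frac1{k(k-1)}\sum_{j\ne l}Y_lu'_j.
\]
Its mean is $\E Y_1u'_1$. Averaging over the index and variance gives $\mu=w+\bar h+\frac1n\sum e_i$, where $\bar h$ is an average of gradients of $h$. This proves the first bound.

We have $\E Y_1^2|u'_1|^2\le ds^2+C\sqrt d\,s^2$. By (\ref{bessel}), the first sum therefore has second moment at most $s^2(d+C\sqrt d)/k+s^2$. In the second sum, two terms are orthogonal unless they use the same pair of indices. Its second moment is at most $(d+1)s^2/(k(k-1))$. Since $k=\lfloor\sqrt d\rfloor$, one group has second moment at most $(1+Cd^{-1/4})ds^2/k$. The $\lfloor Q'/k\rfloor$ groups are independent given $K,w,h$ and Phase 1, which proves the second bound. \hfill$\square$

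\medskip
From now on, use the noise levels of Lemma \ref{l3} and $n=\lceil\nu d\sigma^2\rceil$. Here $\epsilon,\nu>0$ are fixed and $\theta$ is bounded away from zero. Since $\sigma\to\infty$, Lemma \ref{l3} applies. We may assume $Q\le d^3$, because this cap changes $W$ by at most $\lambda^2/d=o(\lambda)$. Write $S=\sqrt W+\sqrt\lambda$.

We have $M^2\ge\nu\sigma^2$. Bounding each term of $z_i$ in $L^6$ gives $m\le C_\epsilon(1+\nu^{-3})$. Also $\tau\le(\epsilon\nu)^{-1/2}+o(1)$ and $n|\eta|=\sqrt{\theta d/(1+2\epsilon)}$. Lemmas \ref{l2} and \ref{l3} yield
\begin{equation}\label{energy}
\sqrt\cE\le\left[\lambda\sqrt{\frac{1+2\epsilon}\theta}\Big(1+C_\epsilon(1+\nu^{-3/2})\nu^{-1/24}\Big)\right]^{1/2}+o(S).
\end{equation}
In particular, $\cE\to0$.

\begin{lemma}\label{l5}
With these parameters, the attack gives up with probability at most $C_\epsilon\theta/\nu+o(1)$.
\end{lemma}

\noindent{\it Proof.} Unless whitening fails, $X_i=A_i+B_i$, where
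\[
A_i=\eta\sum_{j<i}o_j^\circ u_j,\qquad B_i=\eta\sum_{j<i}(h_j+\tilde v_j)u_j.
\]
Given $o^\circ$, the sequence $A_i$ is a standard Brownian motion in $\R^d$ sampled at the times $t_i=\eta^2\sum_{j<i}(o_j^\circ)^2$. Doob's inequality gives $\max_i|t_i-\theta i/n|\to0$ and $\max_i\big||A_i|^2/d-t_i\big|\to0$ in probability.

Given the whole past, $(h_j+\tilde v_j)u_j$ has a mean of norm at most $\ell+|e_j|$ and second moment at most $C_\epsilon d\sigma^2$. The drift of $B$ is therefore at most $\sqrt d(\ell+\frac1n\sum|e_j|)$, which is $o(\sqrt d)$ in probability. By Doob's inequality, its martingale part has expected maximal squared norm at most $C_\epsilon\eta^2nd\sigma^2\le C_\epsilon\theta d/\nu$. So, except with probability $C_\epsilon\theta/\nu+o(1)$, we have $\max_i|B_i|\le\epsilon\sqrt d/8$ and
\begin{equation}\label{radius}
|X_i|^2\le(\theta i/n+\epsilon/2)d\quad\text{for all }i.
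\end{equation}

Now $\Gamma_i\le1-\epsilon-\theta i/n$. A query around a center satisfying (\ref{radius}) thus has expected squared norm at most $(1-\epsilon/2)d$. By Gaussian concentration, it leaves the ball with probability at most $e^{-c\epsilon^2d}$. A union bound over at most $d^3$ queries finishes the proof. \hfill$\square$

\subsection{Choice of parameters}

We have $(1-W)\bar g-w=-Ww+(1-W)(\mu-w)+(1-W)(\bar g-\mu)$, and the last term is orthogonal in $L^2$ to the others. Also $d\sigma^2/Q=W/(1-W)$. If $2n\le3\epsilon Q$, Lemma \ref{l4} gives, for large $d$,
\begin{equation}\label{total}
\Err\le(1+O(\epsilon))\frac{W(1-W)}{1-\theta-2\epsilon}+\big(W+\ell+\sqrt\cE\big)^2.
\end{equation}
Fix $\epsilon$. Choose $\nu_1\ge1$ so large that, for $\nu=\nu_1$, the last parenthesis in (\ref{energy}) is at most $1+\epsilon$ and the term $C_\epsilon/\nu$ in Lemma \ref{l5} is at most $\epsilon$.

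\paragraph{Case 1: $Q\ge\nu_1d\sigma^2/\epsilon$.} Take $\nu=\nu_1$, and let $\theta$ be the point of $[\sqrt\epsilon,1-\sqrt\epsilon]$ nearest to $\sqrt\lambda/S$. Then
\[
\frac\lambda{\sqrt\theta}\le\frac\lambda\theta\le\frac{S\sqrt\lambda}{1-\sqrt\epsilon},\qquad
\frac W{1-\theta-2\epsilon}\le(1+O(\sqrt\epsilon))S\sqrt W.
\]
Moreover $W\le\epsilon$, so $W\le\sqrt\epsilon\,S$. Equations (\ref{energy}) and (\ref{total}) give $\Err\le(1+O(\sqrt\epsilon))S^2$.

\paragraph{Case 2: $\epsilon d\sigma^2\le Q<\nu_1d\sigma^2/\epsilon$.} Take $\nu=\epsilon^2$, and a constant $\theta\le\epsilon$ with $C_\epsilon\theta/\nu\le\epsilon$. Here $W$ is bounded away from zero, while $\ell$ and $\cE$ tend to zero. So (\ref{total}) gives $\Err\le(1+O(\epsilon))W$.

\paragraph{Case 3: $Q<\epsilon d\sigma^2$.} Output $g_0$. Its error is $1\le(1+\epsilon)W$.

\medskip
In each case, for large $d$, the attack gives up with probability at most $2\epsilon$ and has $\Err\le(1+O(\sqrt\epsilon))S^2$. All estimates are uniform in the defense. Letting $\epsilon\to0$ slowly proves Theorem \ref{t1}. \hfill$\square$

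\medskip\noindent{\bf Remark 1.} The random sign $\varsigma$ is needed for the sharp floor. A walk that always climbs could gain $2\sigma$, but the gains from climbing and from descending sum to at most $2\sigma$.

\section{Proof of Theorem \ref{t2} and Corollary \ref{c1}}\label{B}

We use the units (\ref{units}), so $g=w\sim\cN(0,I/d)$ and every query has $|x|^2\le d$.

\paragraph{(a)} Given the attacker's coins and the transcript, $w$ is Gaussian with precision matrix $dI+\sigma^{-2}\sum_tx_tx_t^\top$. This holds for adaptive queries too. The trace of this matrix is at most $d^2+Qd/\sigma^2$. Hence the trace of its inverse is at least $d^2/(d^2+Qd/\sigma^2)=W$. The decision to give up is determined by the coins and the transcript, so $\Err\ge(1-o(1))W$.

\paragraph{(b)} Fix $\epsilon\in(0,1)$ and let $b^2=(1-\epsilon)\lambda$. The key is $q\sim\cN(0,b^2I/d)$, and the perturbation at $x$ is $\ip qx$ clipped to $[-\sigma,\sigma]$. Put $w'=w+q$. Then
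\[
q=\frac{b^2}{1+b^2}w'+q',\qquad w=\frac{w'}{1+b^2}-q',\qquad q'\sim\cN\Big(0,\frac{b^2}{1+b^2}\frac Id\Big),
\]
with $q'$ independent of $w'$.

Run the attack on the unclipped replies $\ip{w'}x$. Its queries and output are then independent of $q'$. With probability $1-o(1)$ we have $|w'|=1+o(1)$. The first part of $q$ then contributes at most $(1-\epsilon/2)\sigma$ at every query. For each query,
\[
\Pr\big[|\ip{q'}x|>\epsilon\sigma/2\big]\le2e^{-\epsilon^2\lambda d/8}.
\]
Since $\log Q=o(\lambda d)$, the real and unclipped runs coincide with probability $1-o(1)$.

In the unclipped run, $\hat g-w$ is $q'$ plus an independent vector. Shifting a centered Gaussian can only reduce the probability of a centered ball. So, except with probability $o(1)$, the real attack gives an answer and $|\hat g-w|^2\ge(1-o(1))b^2$. Letting $\epsilon\to0$ slowly proves (b). \hfill$\square$

\medskip
For Corollary \ref{c1}, let $Q=\lceil\beta d/\SNR\rceil$ with $\beta>0$ fixed, so that $W\to1/(1+\beta)$. Use the attack of Theorem \ref{t1}, and output $g_0$ if it gives up. This adds $o(1)$ to the error, because $\E|w|^4\le3$. So every $\beta>1/\omega-1$ suffices for large $d$. By part (a), no $\beta<1/\omega-1$ does. \hfill$\square$

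\section{Proof of Theorem \ref{t3}}\label{C}

We first show that the attack tolerates a key with some information about $w$. The units are those of (\ref{units}).

\begin{lemma}\label{l6}
Let $0<\delta\le1/2$, $|w|\le1$, $\ell^2\le\delta$ and $1\le\sigma\le\delta^2\sqrt d$. Suppose that the law of $(K,w)$ has divergence at most $\iota d$ from a reference law under which $\E[e^{\ip yw}\mid K]\le e^{|y|^2/(2d)}$ for all $y$. Then an attack with $Cd\sigma^2/\delta$ queries, whose law is equivariant under orthogonal maps, returns $\hat w$ with $\E|\hat w-w|^2\le C(\delta+\iota)$.
\end{lemma}

\noindent{\it Proof.} Run the attack with $\epsilon=1/10$, $\theta=\delta$, $N_i=0$, $M=M_0=\sigma$, $n=\lceil\delta d\sigma^2\rceil$ and $Q'=\lceil d\sigma^2/\delta\rceil$. Output $\bar g$, or $0$ on giving up. The hypotheses imply $d\ge\delta^{-4}$.

Let $P^\circ$ draw $(K,w)$ from the reference law and drive the walk with independent $o_i\sim\cN(0,M^2)$. Give $h$ the same conditional law given $(K,w)$ as under the real law $P$. The chain rule gives
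\[
\KL(P\|P^\circ)\le\iota d+\frac{n(1+\ell)^2}{2M^2}\le(\iota+4\delta)d.
\]
Let $\mu_i=\E_P[w\mid\cF_i]$. Under $P^\circ$, the walk is independent of $w$ given $K$. Hence
\[
\E_{P^\circ}\exp\big(d\ip{\mu_i}w-d|\mu_i|^2/2\big)\le1.
\]
The Donsker--Varadhan inequality $\E_Pf\le\KL(P\|P^\circ)+\log\E_{P^\circ}e^f$ now gives $\E|\mu_i|^2\le2\iota+8\delta$.

Given $\cF_i$, the triple $(\Gamma_i,u_i,v_i^\pm)$ is independent of $w$. So $\E[o_i\mid\cG_i]=\ip{\mu_i}{u_i}+\E[h_i\mid\cG_i]$, and $\cB\le C(\delta+\iota)$. Also $m\le C$ and $\delta\sqrt d\le n|\eta|\le2\delta\sqrt d$. Lemma \ref{l2}, with $\tau\le1$, gives $\cE\le C(\delta+\iota)$. Lemma \ref{l4} then gives $\E|\bar g-w|^2\le C(\delta+\iota)$.

Splitting $X$ into its martingale and drift parts shows that $\E\max_i|X_i|^2\le C\delta d+C\delta^2d(1+\cE)$. So (\ref{radius}) fails with probability at most $C(\delta+\iota)$. The union bound in Lemma \ref{l5} adds at most $Cd^2e^{-cd}\le C\delta$. Giving up costs $|w|^2\le1$, which completes the proof. \hfill$\square$

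\medskip
Return to the original units. Let $\rho,\delta>0$ be small, and let $\chi_j\sim\cN(0,I/d)$ be independent. The attack sets
\[
c_0=\rho\chi_0,\qquad c_{j+1}=\Pi(c_j-\alpha\hat g_j)+\rho\chi_{j+1},
\]
where $\hat g_j$ estimates $\nabla F(c_j)$ as follows. Put $r=\sqrt\delta L/\Lambda$. The component along $c_j$ is estimated by one forward difference of length $r$. Its $L^2$ error is at most $\Lambda r/2+2\sigma/r$. The orthogonal component is estimated by Lemma \ref{l6}, with $a=L$, on the ball of radius $r$ about $c_j$ in the hyperplane $c_j+c_j^\perp$. Let $\Delta_j=\E|\hat g_j-\nabla F(c_j)|^2$.

To check the hypotheses of the lemma, take as reference the same recursion with exact gradients. Its iterates are independent of the key. Since $\Pi$ is $1$-Lipschitz, the chain rule and convexity of divergence show that the real law of $(K_0,O,c_j)$ has divergence at most $\iota_jd$ from the reference law, where
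\begin{equation}\label{iota}
\iota_j=\frac{\alpha^2}{2\rho^2}\sum_{i<j}\Delta_i.
\end{equation}

By equivariance, we may analyze step $j$ after applying $O$, in a basis of $(Oc_j)^\perp$ chosen as a function of $Oc_j$. In these coordinates the defense is stateless with key $K'=(K_0,Oc_j)$. The unknown vector $w$ is the projection of $O\nabla F(c_j)/L$ onto $(Oc_j)^\perp$. Under the reference law, given $K'$ and $c_j$, it is uniform on a sphere of radius at most one. Therefore
\[
\E[e^{\ip yw}\mid K']\le e^{|y|^2/(2(d-1))}
\]
under that law. By data processing, the divergence for $(K',w)$ is at most $2\iota_j(d-1)$.

In the units of the lemma, $\ell=\Lambda r/L=\sqrt\delta$, and we may use the distortion bound $\max\{1,\sigma\sqrt{d-1}/(Lr)\}$. The lemma thus applies when $\sigma\le\delta^2Lr$ and $d-1\ge\delta^{-4}$. It gives $\Delta_j\le CL^2(\delta+\iota_j)$. With (\ref{iota}), induction yields
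\[
\Delta_j\le CL^2\delta\,(1+C\alpha^2L^2/\rho^2)^j.
\]

Finally, $\E|c_0-p_0|\le\rho$ and
\[
\E|c_{j+1}-p_{j+1}|\le(1+\alpha\Lambda)\E|c_j-p_j|+\alpha\sqrt{\Delta_j}+\rho.
\]
Choose first $\rho$ and then $\delta$ small enough that these distances are at most $\zeta$ up to time $T$. Neither choice depends on $d$. The number of queries is at most $CT\delta^{-1}\big(d+d^2\sigma^2/(Lr)^2\big)$. \hfill$\square$

\medskip\noindent{\bf Remark 2.} The order $d^2\sigma^2$ is needed even for one accurate gradient under white noise, with unrestricted queries. For $F(x)=\ip wx/\sqrt{1+|x|^2}$, every query measures $w=\nabla F(0)$ along a vector of length at most one. The calculation in Theorem \ref{t2}(a) then applies with $r=1$.

\section{Proof of Theorem \ref{t4}}\label{D}

We use the units (\ref{units}), so $\sigma^2\le d$. The generator stores a vector $q$, initially $q_0\sim\cN(0,A^2I/d)$. On a query $x$, it repeats the update
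\[
q\leftarrow q-\sigma\,\mathrm{sign}(\ip qx)\,x/d
\]
while $|\ip qx|>\sigma$, and then outputs $v=\ip qx$. Each update lowers $|q|^2$ by at least $\sigma^2/d$. The expected total number of updates is therefore at most $dA^2/\sigma^2$.

List the query number and the sign of every update, followed by an end symbol. This list is a prefix-free word over $2Q+1$ symbols, so its entropy is at most $(dA^2/\sigma^2+1)\log(2Q+1)$. Each reply equals $\ip{w+q}x$. The transcript is thus determined by the list, the vector $w+q_0$ and the attacker's coins. Consequently
\[
I(w;\hat g)\le\frac d{2A^2}+\Big(\frac{dA^2}{\sigma^2}+1\Big)\log(2Q+1).
\]
The Gaussian distortion-rate bound gives $\E|\hat g-w|^2\ge e^{-2I(w;\hat g)/d}\ge1-2I(w;\hat g)/d$. Put $s=\sqrt{\log(2Q+1)}/\sigma$ and $A^2=1/s$. The error is then at least $1-3s-2s^2$, which is at least $1-5s$ for $s\le1$. For $s>1$ the claim is trivial. \hfill$\square$

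\end{document}
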